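\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Sampling at Almost the Cost of\\ Proximal Stochastic Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal stochastic dual coordinate ascent minimizes a regularized smooth loss with $n$ examples and condition number $\kappa$ in $\tilde O(n+\kappa)$ single-example steps. We show that $(n+\kappa)\,n^{o(1)}$ such steps suffice to \emph{sample} from the corresponding posterior, with inverse-polynomial error in total variation. No polynomial factor in the dimension appears, and no warm start or statistical assumption is needed. The result covers the logistic, probit, squared hinge and Huber losses, and allows non-smooth regularizers. In particular, Bayesian logistic regression with bounded instances and a standard Gaussian prior takes almost linear time.
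\end{abstract}

\section{Introduction}

Fix vectors $x_1,\ldots,x_n\in\reals^d$ of Euclidean norm at most $R$, convex losses $\phi_i:\reals\to\reals$ with $(1/\gamma)$-Lipschitz derivatives, and a function $g:\reals^d\to\reals$ that is $1$-strongly convex in the Euclidean norm. For $\lambda,\beta>0$ put
\begin{equation}\label{eq:P}
P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\lambda g(w),\qquad
\pi_\beta(w)\propto e^{-\beta P(w)},\qquad \kappa=\frac{R^2}{\lambda\gamma}.
\end{equation}
Our task is to output a random vector whose law is within $\epsilon$ of $\pi_\beta$ in total variation. For $\beta=n$, this distribution is the Bayesian posterior of a generalized linear model. As $\beta\to\infty$, it concentrates at the minimizer $w^*$ of $P$.

Shalev-Shwartz and Zhang \cite{SZ12} proved that Prox-SDCA minimizes $P$ in $\tilde O(n+\kappa)$ iterations, each involving one example. The sample size and the condition number add, and the dimension plays no role. A few passes over the data therefore suffice even when $\kappa$ is of order $n$, as it often is in learning. We ask whether the same cost buys a draw from the posterior. The closest counterpart we know for high-accuracy sampling, due to Lee, Shen and Tian \cite{LST21}, uses $\tilde O(n+\kappa\max\{d,\sqrt{nd}\})$ single-example queries. We remove the factor $\max\{d,\sqrt{nd}\}$ for linear predictors, at a subpolynomial price.

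We need one condition on the shape of the losses.

\begin{definition}\label{def:uni}
A smooth convex loss $\phi$ has \emph{unimodal curvature} if a version of $\phi''$ is nondecreasing and then nonincreasing, where either part may be empty. Take this version to be bounded by its essential supremum $L_\phi$, and let $z_-<z_+$ be the endpoints of the interval $\{\phi''\ge L_\phi/2\}$. The \emph{width} of $\phi$ is $L_\phi(z_+-z_-)^2$, or $\infty$ if the interval is unbounded.
\end{definition}

The squared, squared hinge and probit losses have monotone curvature and infinite width. The logistic loss has width greater than $3$, the Huber loss with threshold $1$ has width $4$, and the $\gamma$-smoothed hinge loss has width $\gamma$. Any fixed smooth convex loss whose second derivative has finitely many monotone pieces is a finite sum of losses with unimodal curvature. Such a loss is covered by repeating each example, with constants that depend on the loss.

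Prox-SDCA accesses the regularizer through $\nabla g^*(v)$, the maximizer of $v^\top w-g(w)$. We use the corresponding sampling primitive \cite{LST21}, which is a draw from the density proportional to $e^{-G}$, where
\begin{equation}\label{eq:G}
G(w)=\beta\lambda g(w)+\tfrac a2\|w\|^2-v^\top w,\qquad a\ge0,\ v\in\reals^d .
\end{equation}
Write $B_f(w,v)=f(w)-f(v)-\nabla f(v)^\top(w-v)$ for the Bregman divergence. We work in real arithmetic. An \emph{operation} is a draw from $e^{-G}$, an $O(d)$-time vector computation, or a scalar computation. Scalar computations include Gaussian, Bernoulli and Poisson draws, evaluating $\phi_i$, $\phi_i'$ or an asymptote of $\phi_i$, and solving the monotone equation $B_{\phi_i}(c,\cdot)=t$ on one side of $c$. The endpoints $z_\pm$ of each loss are given. An operation is thus comparable to one iteration of Prox-SDCA.

\section{Main Results}

The sampler is given in Figure~\ref{fig:alg}. It alternates between two reductions. The first lowers the condition number, and the second lowers the number of examples.

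The first reduction is the proximal sampler \cite{LST21,CCSW22}. We add Gaussian noise to $w$ and redraw $w$ given the noisy point. This replaces one problem by roughly $r$ problems whose regularizer is $r$ times stronger.

For the second reduction, we give each loss $f_i$ a tangent $\ell_i(z)=-\alpha_iz-f_i^*(-\alpha_i)$. The difference $H_i=f_i-\ell_i\ge0$ is the contribution of example $i$ to the duality gap in \cite{SZ12}. If $H_i<M$, then
\begin{equation}\label{eq:poisson}
e^{-H_i}=\E_{k\sim\mathrm{Poisson}(M)}\,(1-H_i/M)^k .
\end{equation}
So we may draw counts $k_i\sim\mathrm{Poisson}(M-H_i)$ and then redraw $w$ given the counts. An example with $k_i=0$ enters the conditional problem only through its dual variable $\alpha_i$. With a strong regularizer we can take $M$ close to $1/r$, and about $n/r$ examples remain.

Identity \eqref{eq:poisson} is the Poisson minibatching of Zhang and De Sa \cite{ZD19}, and the recursion resembles recursive preconditioning \cite{ST14}. Our main contribution is Lemma~\ref{lem:key}. It shows that a suitable version of this step contracts relative entropy by a constant factor. It does so even when the tangents are poorly placed and the condition $H_i<M$ fails, which is what removes the need for a warm start.

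\paragraph{Instances.}
An \emph{instance} is a function $U=F+G$, with $G$ as in \eqref{eq:G} up to a constant and $F(w)=\sum_{i=1}^{\bar n}f_i(x_i^\top w)$, together with a weight $\theta>0$. Each term descends from one of the original examples, whose loss $\phi$ satisfies
\begin{equation}\label{eq:comp}
\tfrac12\theta\phi''\le f_i''\le2\theta\phi''\quad\text{almost everywhere}.
\end{equation}
We write $\pi_U\propto e^{-U}$, $\mu=\beta\lambda+a$ and $\varrho=2\theta R^2/(\gamma\mu)$. Thus $\varrho$ bounds the curvature of one term relative to that of $G$. The initial instance is $\beta P$, with $\theta=\beta/n$ and $\varrho=2\kappa/n$.

\paragraph{Parameters.}
Let $b>0$ be a lower bound on the widths of the losses, and let $C_0$ be a sufficiently large absolute constant. Set
\[
N=n+\kappa\max\Big\{1,\frac n{\beta b}\Big\},\quad
\Lambda=C_0\ln\frac{2Nd(1+\beta)}\epsilon,\quad
J=\max\Big\{1,\Big\lceil\sqrt{\tfrac{\ln n}{\ln\Lambda}}\Big\rceil\Big\},\quad
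T=\lceil\Lambda^3\rceil .
\]
For an instance of weight $\theta$ we use
\[
r=\Lambda^5n^{1/J}\max\Big\{1,\frac1{\theta b}\Big\},\qquad
\tau^2=\frac{\Lambda^2}r,\qquad m=36\tau^2,\qquad \eta=\Lambda^{-2},\qquad M=\frac m\eta=\frac{36\Lambda^4}r .
\]

\paragraph{Tangents and surrogate losses.}
Let $f$ descend from $\phi$, and let $c\in\reals$ be a center. Suppose first that $z_+=\infty$ or $c\le(z_-+z_+)/2$. Choose an anchor $z_0<c$ with $\theta B_\phi(c,z_0)=8\tau^2$, and let $\ell$ be the tangent of $f$ at $z_0$. If there is no such point, then $\int_{-\infty}^c(c-s)f''(s)\,ds<\infty$. In that case take $z_0=-\infty$ and let $\ell$ be the asymptote of $f$ there. Define
\[
H=f-\ell,\qquad h(z)=H(z)\,\mathbf 1[z\ge z_0],\qquad \hat h=\min\{h,m\}.
\]
For all other centers use the mirror image of this construction.

Given $q\in[M-m,M]$, define $\Xi_q$ by $\Xi_q(0)=0$ and
\[
\Xi_q'(t)=\begin{cases}\frac1{M-t}-\frac1q&0\le t\le m,\\[2pt]
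\big(\frac1{M-m}-\frac1q\big)\big(2-\frac tm\big)&m\le t\le2m,\\[2pt] 0&t\ge2m.\end{cases}
\]
The \emph{surrogate loss} is
\begin{equation}\label{eq:sur}
\tilde f=H/q+\Xi_q(h).
\end{equation}
Where $H=\hat h$, it equals $-\ln(1-H/M)$, as \eqref{eq:poisson} requires. Everywhere, it differs by a small bounded amount from $H/q$. The latter is an unbiased importance weighting of the kind used in variance reduction \cite{JZ13}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\textbf{Procedure} \texttt{Sample}$(U,w)$\\
\>Let $\mu_1=\varrho r\mu$\\
\>\textbf{Repeat} $\lceil1+\varrho r\rceil\,T$ times:\\
\>\>Draw $y\sim\mathcal N(w,I/\mu_1)$ and set $w\leftarrow\texttt{Thin}(U+\frac{\mu_1}2\|\cdot-y\|^2,\,w)$\\
\>\textbf{Return} $w$\\[6pt]
\textbf{Procedure} \texttt{Thin}$(U,w)$\\
\>\textbf{If} $\bar n\le r/\Lambda^2$, \textbf{repeat} $T$ times:\\
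\>\>Draw $w'$ from the density proportional to $\exp(-G(v)-\nabla F(w)^\top v)$\\
\>\>With probability $e^{-B_F(w',w)}$ \textbf{return} $w'$; otherwise set $w\leftarrow w'$\\
\>\textbf{Else repeat} for $T$ rounds:\\
\>\>Set $c\leftarrow w$ and construct $\ell_i,H_i,h_i,\hat h_i$ with center $x_i^\top c$, for every $i$\\
\>\>\textbf{Repeat} for $T$ steps:\\
\>\>\>Let $q_i=M-\hat h_i(x_i^\top w)$ and draw independent $k_i\sim\mathrm{Poisson}(q_i)$\\
\>\>\>If $\sum_ik_i>2M\bar n$, \textbf{return} $w$\qquad(size test)\\
\>\>\>Let $\tilde U(v)=G(v)+\sum_i\ell_i(x_i^\top v)+\sum_ik_i\tilde f_i(x_i^\top v)$, using $q_i$ in \eqref{eq:sur}\\
\>\>\>\>($\tilde U$ has weight $\theta/M$ and $\sum_ik_i$ terms; the tangents join $G$)\\
\>\>\>$w\leftarrow\texttt{Sample}(\tilde U,w)$\\
\>\textbf{Return} $w$
\end{tabbing}
\end{minipage}}
\caption{The recursive sampler.}\label{fig:alg}
\end{figure}

We assume $P(0)-P(w^*)\le1$. A larger initial gap would only enter the logarithm $\Lambda$.

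\begin{theorem}\label{thm:main}
Suppose that every $\phi_i$ is $(1/\gamma)$-smooth and has unimodal curvature of width at least $b$. For every $\beta>0$ and $\epsilon\in(0,1)$, the output of $\texttt{Sample}(\beta P,0)$ is within $\epsilon$ of $\pi_\beta$ in total variation. The number of operations is at most
\[
\Big(n+\frac{R^2}{\lambda\gamma}\max\Big\{1,\frac n{\beta b}\Big\}\Big)\cdot\cE,
\qquad\text{where}\quad \cE=\Lambda^{17}\exp\big(18\sqrt{\ln n\,\ln\Lambda}\big).
\]
\end{theorem}

For every $\zeta>0$ we have $\cE\le n^\zeta\Lambda^{17+81/\zeta}$. In particular, $\cE=n^{o(1)}$ when $N,d,\beta$ and $1/\epsilon$ are polynomial in $n$. For losses of width $\Omega(1)$ and $\beta\ge n$, the cost is then $(n+\kappa)n^{o(1)}$. Up to the last factor, this is the iteration bound of \cite[Theorem 1]{SZ12}.

The scope is narrower than that of \cite{SZ12} in three ways: the losses are scalar, the norm is Euclidean, and Definition~\ref{def:uni} is required. We also do not obtain the accelerated rate $n+\sqrt{n\kappa}$ known for minimization \cite{SZ16}. The logarithmic factors are large, and we make no claim about practical speed.

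\begin{remark}
When $\kappa=\Theta(n)$ the bound is optimal up to $\cE$. Take $x_i=e_i\in\reals^n$, $\phi_i(z)=(z-y_i)^2/2$ with $y_i=\pm1$, $g=\|\cdot\|^2/2$ and $\beta=1/\lambda=n$. Then $w_i\sim\mathcal N(y_i/2,1/2)$, so flipping one label moves $\pi_\beta$ by more than $1/2$ in total variation. An algorithm that reads $n/4$ examples reads some label with probability at most $1/4$. Its error therefore exceeds $1/8$ on one of two inputs.
\end{remark}

\section{Applications}

We describe three uses of Theorem~\ref{thm:main} and compare each with earlier bounds.

\subsection{Bayesian logistic and probit regression}

Take the prior $\mathcal N(0,\sigma_0^2I)$, and let $\phi_i$ be the negative log-likelihood of the $i$th label. The posterior is $\pi_n$ with $g=\|\cdot\|^2/2$ and $\lambda=1/(n\sigma_0^2)$. Both losses are $1$-smooth with width at least $1$, and $e^{-G}$ is Gaussian.

\begin{corollary}\label{cor:logit}
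For arbitrary labels and arbitrary instances of norm at most $R$, the posterior can be sampled to accuracy $\epsilon$ in time $O\big(nd\,(1+\sigma_0^2R^2)\,\cE\big)$.
\end{corollary}

\subsubsection*{Related Work}

Let $\sigma_0R=1$, so that $\kappa=\Theta(n)$ and our method makes $n^{1+o(1)}$ accesses to examples. The finite-sum sampler of \cite{LST21}, which handles general smooth convex summands, makes $\tilde O(n^{3/2}\sqrt d+nd)$. The samplers of \cite{FYC23,AC24} use $\tilde O(\kappa\sqrt d)$ full gradients, each costing $n$ accesses. Variance-reduced Langevin methods \cite{CFMBJ18} have polynomial dependence on both $d$ and $1/\epsilon$. High accuracy from stochastic gradients is obtained in \cite{CCDR26}, with polynomial dependence on $d$.

The dimension dependence of full-gradient samplers was reduced further in 2026. We recall an announcement by OpenAI, which we have not been able to check, of $d^{o(1)}$ queries at bounded condition number and constant accuracy, with unrestricted computation between queries. Here the condition number can be of order $n$, and all computation is counted.

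Ascolani, Lavenant and Zanella \cite{ALZ24} proved entropy contraction for the coordinate Gibbs sampler, the analogue of primal coordinate descent. For dense data with balanced columns, their result gives time $\tilde O(n(d+\kappa))$. That is nearly linear when $d\gtrsim n$, but quadratic in $n$ otherwise. Earlier exact subsampling schemes include \cite{MA14,ZD19,CVBDD19}. The last of these uses Taylor control variates and benefits from posterior concentration as $n$ grows. We assume no such concentration.

\subsection{$\ell_1$ regularization with sparse instances}

Let $g(w)=\frac12\|w\|_2^2+\frac\sigma\lambda\|w\|_1$, the regularizer used in \cite{SZ12} for bag-of-words data. Under $e^{-G}$ the coordinates are independent, and each is a mixture of two truncated Gaussians. We count a draw of one coordinate as constant time.

\begin{corollary}
If each $x_i$ has at most $s\ge1$ nonzero entries, then under the assumptions of Theorem~\ref{thm:main}, $\pi_\beta$ can be sampled to accuracy $\epsilon$ in time $O(d+sN\cE)$, for every $\sigma\ge0$.
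\end{corollary}

\begin{proof}
On entering \texttt{Sample}, draw directly all coordinates that occur in no term. They are independent of the others, and at most $s\bar n$ coordinates remain. Each iteration of \texttt{Thin} then takes time $O(sJ\bar n)$, including the direct draws made on entering its recursive call. The count in Section~\ref{sec:final} applies with this cost.
\end{proof}

\subsubsection*{Related Work}

Composite potentials are treated in \cite{MFWB22,LST21,FYC23}. Those methods use full gradients, and their iteration bounds are polynomial in $d$. As with Prox-SDCA, the non-smooth part of $g$ does not affect our bound.

\subsection{Low temperatures and privacy}

Integration by parts and convexity give $\E_{\pi_\beta}P-P(w^*)\le d/\beta$. Since increasing $\beta$ only increases $\Lambda$ in our bound, Theorem~\ref{thm:main} interpolates between posterior sampling and high-accuracy minimization.

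Intermediate temperatures arise in differential privacy. If the losses are also $L$-Lipschitz, a draw from $\pi_\beta$ satisfies Gaussian differential privacy with parameter $\xi=2LR\sqrt{\beta/\lambda}/n$ \cite{GLL22}.

\begin{corollary}
For the logistic loss with $R=1$, $\lambda\ge1/n$ and fixed $\xi>0$, this mechanism can be implemented to accuracy $\epsilon$ with $O(n\cE)$ operations.
\end{corollary}

Indeed, $\kappa\le n$ and $\beta\ge n\xi^2/4$, so $N=O(n)$.

\subsubsection*{Related Work}

The sampler of Gopi, Lee and Liu \cite{GLL22} needs no smoothness and uses $\tilde O(\beta L^2R^2/\lambda)=\tilde O(\xi^2n^2)$ loss evaluations. With $1/\beta$ in the role of the accuracy, it parallels the bound of \cite{SZ12} for Lipschitz losses. Theorem~\ref{thm:main} supplies the parallel for smooth losses.

\section{Proofs}

Throughout, $C$ denotes an absolute constant independent of $C_0$. By the choice of $C_0$, we may assume that $\Lambda$ exceeds any such constant, that $\bar n\le n\le e^{\Lambda/10}$, and that $M\le1$. We write $\delta$ for any quantity bounded by $e^{-\Lambda^2/C}$, and its value may change from line to line. Note that $n\delta$ and $\Lambda\delta$ are again of this form.

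We use three standard facts. Let $\pi\propto e^{-U}$, where $U:\reals^d\to\reals$ is $1$-strongly convex.
\begin{itemize}
\item[(F1)] If $u$ is $K$-Lipschitz, then $\mathrm{Var}_\pi u\le K^2$ and $\pi(|u-\E_\pi u|>t)\le2e^{-t^2/(2K^2)}$ \cite{BGL14}.
\item[(F2)] For every law $\nu$, we have $\inf\E\,B_U(w,v)\le\KL(\nu\|\pi)$, where the infimum is over couplings of $w\sim\nu$ and $v\sim\pi$ \cite{BL00,CE17}. In particular, $W_2^2(\nu,\pi)\le2\KL(\nu\|\pi)$.
\item[(F3)] If $\nu\propto e^{-U+\Psi}$ with $\Psi$ continuously differentiable, then $W_2(\nu,\pi)\le\|\nabla\Psi\|_{L^2(\nu)}$. This combines (F2) with the log-Sobolev inequality $\KL(\nu\|\pi)\le\frac12\E_\nu\|\nabla\Psi\|^2$ \cite{BGL14}.
\end{itemize}

The first lemma is the only place where unimodality is used.

\begin{lemma}\label{lem:sur}
Let $f$ satisfy \eqref{eq:comp}, let $c\in\reals$ be a center, and put $u(z)=\int_0^z\sqrt{f''}$.
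\begin{itemize}
\item[(a)] $H(c)\le16\tau^2$, and $|\hat h(z)-\hat h(z')|\le4\sqrt m\,|u(z)-u(z')|$ for all $z,z'$.
\item[(b)] If $|u(z)-u(c)|\le\tau$, then $H(z)=h(z)=\hat h(z)$.
\item[(c)] The total variation of $\Xi_q$ is at most $4\eta m/M$. Moreover, $|\tilde f'|\le2|H'|/M$, and $|M\tilde f''-f''|\le68\eta f''$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry, assume that $z_0<c$. We have $H(z)=\int_{z_0}^z(z-s)f''(s)\,ds$. By \eqref{eq:comp}, $H(c)\le16\tau^2$, and $H(c)\ge4\tau^2$ if $z_0$ is finite.

Unimodality gives $\phi''(s)\le2\phi''(z)$, and hence $f''(s)\le8f''(z)$, for almost all $s\le z<z_+$. Thus, for almost every $z<z_+$,
\begin{equation}\label{eq:self}
h'(z)^2=\int_{-\infty}^z2h'(s)f''(s)\,ds\le16\,h(z)f''(z).
\end{equation}
If $z_+$ is finite, then $z_0$ lies to the left of the midpoint of $(z_-,z_+)$. Integrating over the right half of this interval gives $h(z_+)\ge\theta b/32$. This exceeds $2m$, because $\theta br\ge\Lambda^5$. Since $h$ is nondecreasing, \eqref{eq:self} holds almost everywhere on $\{h\le2m\}$. It follows that
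\begin{equation}\label{eq:lip}
\Big|\sqrt{\min\{h(z),2m\}}-\sqrt{\min\{h(z'),2m\}}\Big|\le2|u(z)-u(z')|,
\end{equation}
which implies (a).

If $|u(z)-u(c)|\le\tau$, then \eqref{eq:lip} gives $h(z)\le(4\tau+2\tau)^2=m$. If $z_0$ is finite, \eqref{eq:lip} also gives $u(z_0)\le u(c)-\tau\le u(z)$. So either $z\ge z_0$, or $f''$ vanishes on $[z,z_0]$ and $H(z)=0$. This proves (b).

Finally, $\Xi_q'$ is supported on $[0,2m]$, is bounded by $2\eta/M$, and is $(2/M^2)$-Lipschitz. Also $|M/q-1|\le2\eta$, $|h'|\le|H'|$ and $0\le h''\le f''$. The first two claims of (c) follow. For the third, differentiate \eqref{eq:sur} twice and use \eqref{eq:self}:
\[
|M\tilde f''-f''|\le2\eta f''+2\eta f''+\tfrac2M\cdot32mf''=68\eta f''.\qedhere
\]
\end{proof}

\subsection{One step of \texttt{Thin}}

Every instance passed to \texttt{Thin} has $\varrho\le1/r$. In this subsection we rescale $w$ and the arguments of the losses so that
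\[
\mu=1,\qquad\|x_i\|\le1,\qquad f_i''\le1/r.
\]
We write $\pi=\pi_U$ and normalize $\int e^{-U}=1$. A function with index $i$, evaluated at a vector $v$, means its value at $x_i^\top v$. Thus $u_i(v)=\int_0^{x_i^\top v}\sqrt{f_i''}$ is $r^{-1/2}$-Lipschitz in $v$. Let $\bar u_i=\E_\pi u_i$ and define
\[
\cT(\nu)=\inf\E\sum_i\big(u_i(w)-u_i(v)\big)^2,\qquad
\Phi(c)=\sum_i\big[\,|u_i(c)-\bar u_i|-\tau/8\,\big]_+^2 .
\]
The infimum is over couplings of $w\sim\nu$ and $v\sim\pi$, and $\cT(c)$ refers to the point mass at $c$. The quantity $\cT$ measures the error of a distribution, while $\Phi$ measures how badly a center is placed.

\begin{lemma}\label{lem:tr}
For every law $\nu$ and point $c$,
\[
\cT(\nu)\le\Lambda\,\KL(\nu\|\pi),\qquad \E_\nu\Phi\le2\cT(\nu)+\delta,\qquad \Phi(c)\le\cT(c)\le2\Phi(c)+\bar n.
\]
\end{lemma}

\begin{proof}
For scalars $z\ne z'$, split the interval between them at distance $e^{-\Lambda/2}|z-z'|$ from $z$. On the part near $z$ use $f_i''\le1$. On the other part apply Cauchy--Schwarz with the weight $|z-s|$, whose reciprocal integrates to $\Lambda/2$. This gives
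\[
|u_i(z)-u_i(z')|\le e^{-\Lambda/2}|z-z'|+\sqrt{(\Lambda/2)\,B_{f_i}(z,z')}.
\]
Squaring and summing over $i$,
\[
\sum_i(u_i(w)-u_i(v))^2\le2\bar ne^{-\Lambda}\|w-v\|^2+\Lambda B_F(w,v)\le\Lambda B_U(w,v).
\]
Now (F2) gives the first claim. Next, $\Phi(w)\le2\sum_i(u_i(w)-u_i(v))^2+2\Phi(v)$. Since $\tau^2r=\Lambda^2$, (F1) gives $\E_\pi\Phi\le\delta$, which proves the second claim. The third follows from $\cT(c)=\sum_i[(u_i(c)-\bar u_i)^2+\mathrm{Var}_\pi u_i]$.
\end{proof}

We can now prove the key lemma. Step 4 of its proof adapts the replace-one stability argument of learning theory \cite{BE02}.

\begin{lemma}\label{lem:key}
Fix any center $c$, and let $w\sim\nu$ with $\cT(\nu)<\infty$. Draw the counts $k$ and form $\tilde U$ as in \texttt{Thin}, ignoring the size test. Draw $w'$ exactly from $\tilde\pi=e^{-\tilde U}/\tilde Z$, and let $\nu'$ be the law of $w'$. Then
\[
\Lambda\,\KL(\nu'\|\pi)\le\tfrac18\big(\cT(\nu)+\Phi(c)\big)+\delta .
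\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sur}(c), $\tilde U=U+\sum_i(k_i\tilde f_i-H_i)$ is $1$-strongly convex. By (F3),
\[
W_2(\pi,\tilde\pi)\le\sum_i(1+2k_i/M)\|H_i'\|_{L^2(\pi)}.
\]
The counts have moments of all orders, and the losses grow at most quadratically. Hence the expectations of losses below are finite, and so is $\cT(\nu')$.

\emph{Step 1: separating the exact part.}
Call $i$ \emph{good} if $|\bar u_i-u_i(c)|\le\tau/4$, and \emph{bad} otherwise. There are at most $64\Phi(c)/\tau^2$ bad indices. Let
\[
\Omega_i=\{v:|u_i(v)-u_i(c)|\le\tau\},\qquad\Omega=\bigcap_{i\text{ good}}\Omega_i .
\]
By (F1), $\pi(\Omega)\ge1-\delta$.

Let $k_\circ$ be the vector of good counts. Let $p(\cdot|v)$ be the product of the laws $\mathrm{Poisson}(M-\hat h_i(v))$ over good $i$, and let $p_0$ be the same product with all means equal to $M$. Then
\[
p(k_\circ|v)=p_0(k_\circ)e^{-V(v)},\qquad
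V(v)=\sum_{i\text{ good}}\Big[-k_i\ln\big(1-\hat h_i(v)/M\big)-\hat h_i(v)\Big].
\]
Since $-\ln(1-\hat h_i/M)=\hat h_i/q_i+\Xi_{q_i}(\hat h_i)$, we can write
\[
\tilde U=U+V+\cR,\qquad \cR=\sum_i\Big[\frac{k_i}{q_i}(\chi_i+e_i)-\chi_i\Big],
\]
where
\[
(\chi_i,e_i)=\begin{cases}\big(H_i-\hat h_i,\ q_i[\Xi_{q_i}(h_i)-\Xi_{q_i}(\hat h_i)]\big)&i\text{ good},\\
\big(H_i,\ q_i\Xi_{q_i}(h_i)\big)&i\text{ bad}.\end{cases}
\]
For good $i$ we have $\chi_i=(H_i-h_i)+[h_i-m]_+$. So in both cases $\chi_i$ is nonnegative and convex, with subgradients bounded by $|H_i'|$. By Lemma~\ref{lem:sur}, $|e_i|\le4\eta m$, and for good $i$ both $\chi_i$ and $e_i$ vanish on $\Omega_i$.

\emph{Step 2: an entropy inequality.}
Let $Q$ be the law of $k_\circ$. Compare the law of $(w,k,w')$ with the following reference law: draw $w'\sim\pi$, then $k_\circ\sim p(\cdot|w')$, and then $w$ and the bad counts from their true conditional law given $k_\circ$. Data processing yields
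\begin{equation}\label{eq:dp}
\KL(\nu'\|\pi)\le\E\ln\frac{Q(k_\circ)\,\tilde\pi(w')}{\pi(w')\,p(k_\circ|w')}
=\E\Big[\ln\frac{Q(k_\circ)}{p_0(k_\circ)}-\ln\tilde Z-\cR(w')\Big].
\end{equation}
To bound $\tilde Z$ from below, consider drawing $v\sim\pi(\cdot|\Omega)$ and then good counts from $p(\cdot|v)$. Let $Q^*$ be the law of these counts, and let $\omega(\cdot|k_\circ)$ be the conditional law of $v$. By Jensen's inequality,
\[
\tilde Z\ge\int_\Omega e^{-V-\cR}\,d\pi
\ge\pi(\Omega)\,\frac{Q^*(k_\circ)}{p_0(k_\circ)}\,\exp\Big(-\int\cR\,d\omega(\cdot|k_\circ)\Big).
\]
On $\Omega$ only bad indices contribute to $\cR$. For these, $\E[k_i\mid w,k_\circ]=q_i$, so the terms $\chi_i$ cancel in expectation. Each bad index leaves at most $4\eta m$, for a total of at most $C\eta\Phi(c)$. Substituting in \eqref{eq:dp},
\begin{equation}\label{eq:three}
\KL(\nu'\|\pi)\le\KL(Q\|Q^*)-\E\,\cR(w')+C\eta\Phi(c)+\delta .
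\end{equation}

\emph{Step 3: the counts carry little information.}
The relative entropy of $\mathrm{Poisson}(s)$ with respect to $\mathrm{Poisson}(t)$ is at most $(s-t)^2/t$. By Lemma~\ref{lem:sur}(a),
\[
\KL\big(p(\cdot|w)\,\|\,p(\cdot|v)\big)\le\min\Big\{\bar n,\ 32\eta\sum_i(u_i(w)-u_i(v))^2\Big\}.
\]
Take any coupling of $w\sim\nu$ and $v\sim\pi$, and redraw $v$ from $\pi(\cdot|\Omega)$ whenever $v\notin\Omega$. Joint convexity of relative entropy gives
\begin{equation}\label{eq:info}
\KL(Q\|Q^*)\le32\eta\,\cT(\nu)+\delta .
\end{equation}

\emph{Step 4: the remainder is a generalization gap.}
Let $\tilde\pi_i\propto e^{-\tilde U-\tilde f_i}$, which corresponds to increasing $k_i$ by one. A Poisson variable of mean $q$ satisfies $\E[k\,\psi(k)]=q\,\E[\psi(k+1)]$. Applying this conditionally on $w$ and the other counts,
\[
-\E\,\cR(w')=\sum_i\E\,D_i,\qquad D_i=\int\chi_i\,d\tilde\pi-\int(\chi_i+e_i)\,d\tilde\pi_i .
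\]
Fix $(w,k)$ and put $\Delta_i=|\E_{\tilde\pi}u_i-u_i(c)|$. Since $H_i$ is nonnegative and $(1/r)$-smooth, $|H_i'(c)|\le\sqrt{2H_i(c)/r}\le6\tau r^{-1/2}$. Hence
\[
|H_i'(v)|\le r^{-1/2}\big(6\tau+|u_i(v)-u_i(c)|\big).
\]
By (F1), $\|H_i'\|_{L^4(\tilde\pi)}\le Cr^{-1/2}(\tau+\Delta_i)$. By (F3) and Lemma~\ref{lem:sur}(c),
\begin{equation}\label{eq:stab}
W_2(\tilde\pi,\tilde\pi_i)\le\frac{C(\tau+\Delta_i)}{M\sqrt r}.
\end{equation}
Convexity of $\chi_i$ and Cauchy--Schwarz now give
\begin{equation}\label{eq:Di}
D_i\le\|\chi_i'\|_{L^2(\tilde\pi)}W_2(\tilde\pi,\tilde\pi_i)+\int|e_i|\,d\tilde\pi_i\le C\eta(\tau^2+\Delta_i^2),
\end{equation}
where we used $1/(rM)\le\eta$.

Suppose that $i$ is good and $\Delta_i\le\tau/2$. By \eqref{eq:stab}, the means of $u_i$ under $\tilde\pi$ and $\tilde\pi_i$ differ by at most $C\tau/(rM)\le\tau/4$. By (F1), both measures give $\Omega_i$ mass at least $1-\delta$. On $\Omega_i$ we have $e_i=0$, and we may take the subgradient $\chi_i'$ to be $0$. Thus $\|\chi_i'\|_{L^2(\tilde\pi)}\le\delta\|H_i'\|_{L^4(\tilde\pi)}$, and the first inequality of \eqref{eq:Di} gives $D_i\le\delta$.

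For every other index, put
\[
s_i=[\,|\E_{\tilde\pi}u_i-\bar u_i|-\tau/8\,]_+,\qquad t_i=[\,|u_i(c)-\bar u_i|-\tau/8\,]_+ .
\]
Then $\Delta_i\le\tau/4+s_i+t_i$ and $s_i+t_i\ge\tau/8$. Therefore \eqref{eq:Di} gives $D_i\le C\eta(s_i^2+t_i^2)$. We have $\sum_it_i^2\le\Phi(c)$, and $\sum_is_i^2\le\E_{\tilde\pi}\Phi$ by Jensen's inequality. Averaging over $(w,k)$ and using Lemma~\ref{lem:tr},
\begin{equation}\label{eq:gap}
-\E\,\cR(w')\le C\eta\big(\Phi(c)+\cT(\nu')\big)+\delta .
\end{equation}

Combining \eqref{eq:three}, \eqref{eq:info} and \eqref{eq:gap}, and recalling that $\eta=\Lambda^{-2}$, we obtain
\[
\Lambda\,\KL(\nu'\|\pi)\le\frac C\Lambda\big(\cT(\nu)+\Phi(c)+\cT(\nu')\big)+\delta .
\]
The right-hand side is finite. By Lemma~\ref{lem:tr}, the term containing $\cT(\nu')$ can be absorbed into the left-hand side, which completes the proof.
\end{proof}

\subsection{The two procedures}

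We measure the quality of a starting point by $\off(U,w)=\mu\,\E_{v\sim\pi_U}\|v-w\|^2$. The \emph{ideal run} of a procedure ignores the size test and replaces each call to the other procedure by an exact draw from the requested distribution. In both lemmas below, $1\le\Gamma\le e^{\Lambda^2}$.

\begin{lemma}\label{lem:thin}
Suppose $\varrho\le1/r$ and $\off(U,w_0)\le\Gamma$. The output of the ideal run of $\texttt{Thin}(U,w_0)$ is within $\delta$ of $\pi_U$ in total variation. At each recursive step, with probability at least $1-2e^{-\Lambda}$, we have $\sum_ik_i\le2M\bar n$ and $\off(\tilde U,w)\le e^{2\Lambda}\Gamma$.
\end{lemma}

\begin{proof}
Rescale as in the previous subsection.

\emph{The case $\bar n>r/\Lambda^2$.}
Condition on the center $c$ of a round, and let $\nu_j$ be the law after $j\ge1$ steps. Lemmas~\ref{lem:tr} and~\ref{lem:key} give, by induction,
\begin{equation}\label{eq:round}
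\cT(\nu_j)\le\Lambda\,\KL(\nu_j\|\pi)\le8^{-j}\big(2\Phi(c)+\bar n\big)+\Phi(c)/7+\delta .
\end{equation}
For $j=T$ this is at most $\Phi(c)/4+\delta$. The next center $c'$ therefore satisfies $\E[\Phi(c')\mid c]\le\Phi(c)/2+\delta$. Initially $\Phi(w_0)\le\cT(w_0)\le\bar n\Gamma$. Since $T\ge\Lambda^3$, the center of the last round has $\E\,\Phi\le\delta$. Now \eqref{eq:round}, convexity of relative entropy and Pinsker's inequality give the first claim.

The same bounds show that every iterate after $w_0$ has relative entropy at most $C\bar n\Gamma$ with respect to $\pi$. By (F2), its expected squared distance from $w_0$ is at most $C\bar n\Gamma$. Hence
\[
\E\,\off(\tilde U,w)=\E\|w'-w\|^2\le e^\Lambda\Gamma,
\]
and Markov's inequality applies. Given $w$, the sum $\sum_ik_i$ is Poisson with mean at most $M\bar n$. It exceeds $2M\bar n$ with probability at most $e^{-M\bar n/3}\le e^{-12\Lambda^2}$.

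\emph{The case $\bar n\le r/\Lambda^2$.}
Given the past, the proposal density times the acceptance probability is proportional to $e^{-U}$. So an accepted point has law exactly $\pi$, and it suffices to show that some proposal is accepted with probability $1-\delta$.

Generate all the proposals $w_1,\ldots,w_T$ before tossing any acceptance coin. Put $\|v\|_X^2=r^{-1}\sum_i(x_i^\top v)^2$. Then
\[
\|v\|_X\le\frac{\|v\|}\Lambda,\qquad\|\nabla F(v)-\nabla F(v')\|\le\frac{\|v-v'\|_X}\Lambda,\qquad B_F(v,v')\le\frac12\|v-v'\|_X^2 .
\]
Let $\bar w_j=\E[w_j\mid w_{j-1}]$. By (F1), with probability $1-\delta$ we have $|x_i^\top(w_j-\bar w_j)|\le\Lambda$ for all $i,j$, and so $\|w_j-\bar w_j\|_X\le1$. By (F3), $\|\bar w_{j+1}-\bar w_j\|\le\|\nabla F(w_j)-\nabla F(w_{j-1})\|$. Consequently,
\[
\|w_{j+1}-w_j\|_X\le\Lambda^{-2}\|w_j-w_{j-1}\|_X+2 .
\]
By (F3) again, the law of $w_1$ is within $\sqrt\Gamma$ of $\pi$ in $W_2$. Thus $\E\|w_1-w_0\|^2\le4\Gamma$, and $\|w_1-w_0\|\le e^{\Lambda^2}$ with probability $1-\delta$. On these events, $\|w_{j+1}-w_j\|_X\le3$ for all $j\ge T/2$. Each of the corresponding coins accepts with probability at least $e^{-5}$, so all of them reject with probability at most $\delta$.
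\end{proof}

The next lemma is the known contraction of the proximal sampler \cite{LST21,CCSW22}. We include its short proof.

\begin{lemma}\label{lem:sample}
Suppose $\varrho r\le e^{\Lambda/2}$ and $\off(U,w_0)\le\Gamma$. The output of the ideal run of $\texttt{Sample}(U,w_0)$ is within $\delta$ of $\pi_U$ in total variation. Each call to \texttt{Thin} has $\off\le e^{2\Lambda}\Gamma$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{proof}
An iteration is a Gibbs step for the pair $(w,y)$, so it preserves $\pi_U$. Couple the chain to a stationary copy, using the same Gaussian noise. By (F3) after rescaling, the conditional laws given $y$ and $y'$ are within $\frac{\mu_1}{\mu+\mu_1}\|y-y'\|$ in $W_2$. Each iteration therefore contracts the $W_2$ distance to $\pi_U$ by the factor $1-1/(1+\varrho r)$.

Before the last iteration, the squared distance is at most $e^{-T}\Gamma/\mu$. By joint convexity, the relative entropy between the two laws of the last $y$ is at most $\varrho re^{-T}\Gamma/2\le\delta$. Data processing and Pinsker's inequality give the first claim.

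Every iterate is within $2\sqrt{\Gamma/\mu}$ of $w_0$ in $L^2$. The expected value of $\off$ at a call is thus $(\mu+\mu_1)\E\|w_{j+1}-w_j\|^2\le16(1+\varrho r)\Gamma\le e^\Lambda\Gamma$. Markov's inequality gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give the initial call depth $0$, and increase the depth whenever \texttt{Thin} calls \texttt{Sample}. Since $2M\le n^{-1/J}$, an instance at depth $j$ has at most $n^{1-j/J}$ terms. At depth $J-1$ this is at most $r/\Lambda^2$, so the recursion stops.

By Lemma~\ref{lem:sur}(c), a term at depth $j$ has curvature between $(1-68\eta)^j\theta\phi''$ and $(1+68\eta)^j\theta\phi''$. As $J\le\sqrt\Lambda$, condition \eqref{eq:comp} holds throughout. Every recursive call to \texttt{Sample} has $\varrho\le1$ and $\theta b\ge1$, because the parameters of its parent satisfy $1/(rM)\le1$ and $\theta b/M\ge\Lambda/36$.

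\emph{Cost.}
The value and derivative of a surrogate are obtained from those of its parent with $O(1)$ scalar operations. The same holds for an asymptote, when there is one, since $\Xi_q(h)$ tends to $0$ or to $\Xi_q(2m)$ at either end of the line. An iteration of \texttt{Thin} at depth $j$ therefore uses $O(Jn^{1-j/J})$ operations, apart from its recursive call.

A call to \texttt{Sample} runs at most $\lceil1+\varrho r\rceil T^3$ such iterations. This is at most $2(N/n)\Lambda^{15}n^{1/J}$ at depth $0$, and at most $2\Lambda^{15}n^{1/J}$ at other depths. The total number of operations is at most
\[
CJ\sum_{j=0}^{J-1}\frac Nn\big(2\Lambda^{15}n^{1/J}\big)^{j+1}n^{1-j/J}\le Nn^{1/J}\Lambda^{17J}\le N\cE .
\]
For large $C_0$ we have $N\cE\le e^{\Lambda/2}$. The same number bounds $\varrho r$ and the size of the full recursion tree.

\emph{Error.}
Integration by parts and strong convexity give $\beta\lambda\,\E_{\pi_\beta}\|w-w^*\|^2\le d$. Also $\lambda\|w^*\|^2\le2$. Hence $\off(\beta P,0)\le2d+4\beta\le e^\Lambda$.

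Call an invocation at depth $j$ \emph{valid} if $\off\le e^{(4j+1)\Lambda}$ in the case of \texttt{Sample}, or $\off\le e^{(4j+3)\Lambda}$ in the case of \texttt{Thin}. These thresholds are below $e^{\Lambda^2}$, and the initial call is valid.

Couple a valid invocation to its ideal run until a subcall is invalid, the size test stops the run, or a subcall returns a different point. By Lemmas~\ref{lem:thin} and~\ref{lem:sample}, the total variation error of the invocation is at most
\[
\delta+\sum_{\text{subcalls}}\big(2e^{-\Lambda}+\text{the largest error of a valid subcall}\big).
\]
Unrolling this inequality charges at most $3e^{-\Lambda}$ to each node of the recursion tree. The error of the initial call is therefore at most $3e^{-\Lambda/2}\le\epsilon$.
\end{proof}

\end{document}
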